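# Nearly Logarithmic Hardness of Lagrangian-Preserving Approximation for the Prize-Collecting Generalized Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian relaxation needs prize-collecting algorithms that lose a factor on edge costs but nothing on penalties. For the prize-collecting generalized Steiner tree (Steiner forest) problem, Hajiaghayi and Jain obtained such an algorithm with factor $O(\log n)$ from tree embeddings, and asked for a constant. We show that tree embeddings are nearly optimal. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves factor $o(\log n/(\log\log n)^2)$, even on series-parallel graphs with unit edge costs. The same bound holds for offline Steiner forest with time windows, which also has an $O(\log n)$-approximation.

Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, we obtain two bounds that are tight up to constants. If penalties may grow by $1+\epsilon$, for a small fixed $\epsilon$, the best factor on edge costs is $\Theta(\log(1/\epsilon))$. For time windows in a large fixed horizon of $T$ days, the best ratio is $\Theta(\log T)$. The main tool is a recursive composition in which one path can collect the profit of many scales exactly when a given game is easy to win.

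## 1 Introduction

A parcel carrier must move goods between pairs of towns by morning. It can run its own trucks on some roads, or it can hand a pair of towns to a contractor for a fixed fee. The carrier is willing to overspend on trucks by some factor, but it wants no such factor on the fees. How large must the factor on trucks be?

This is a question about the *prize-collecting generalized Steiner tree (PCGST)* problem. We are given an $n$-vertex graph with non-negative edge costs, and pairs of vertices with non-negative penalties. For an edge set $F$, let $c(F)$ be its cost and $p(F)$ the total penalty of the pairs it does not connect. The goal is to minimize $c(F)+p(F)$. An *$(\alpha,\beta)$-approximation* returns $F$ with
$$c(F)+p(F)\le \alpha\, c(F^*)+\beta\, p(F^*)\qquad\text{for every edge set }F^*.$$

After rescaling penalties, the case $\beta=1$ is the usual *Lagrangian-multiplier-preserving (LMP)* guarantee $c(F)+\alpha p(F)\le\alpha\,\mathrm{OPT}$. It is the property needed by the Lagrangian relaxation technique of Jain and Vazirani [20].

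If the carrier has several nights for each shipment and no contractor, we get *Steiner forest over time*. There are $T$ days, and each request consists of a pair of vertices and a window of consecutive days. We choose an edge set $F_t$ for each day $t$, so that every request is connected on some day of its window. The goal is to minimize $\sum_t c(F_t)$.

### 1.1 Related work

When all pairs share a root, the algorithm of Goemans and Williamson [14] is a $(2,1)$-approximation, and it underlies constant-factor algorithms for $k$-MST [8]. For general pairs, Hajiaghayi and Jain [17] gave a primal-dual 3-approximation and a 2.54-approximation by LP rounding. They also solved the problem exactly on trees, which gives an $(O(\log n),1)$-approximation through probabilistic tree embeddings [4, 12]. Their last open problem asks whether the logarithm can be replaced by a constant.

The ordinary approximation ratio has since been improved to 2 by Ahmadi et al. [1]. Könemann et al. [24] proved that the natural LP has integrality gap at least $9/4$, and that an LMP guarantee relative to that LP needs $\alpha\ge4$. Bateni, Hajiaghayi and Marx [5] proved that PCGST is APX-hard on series-parallel graphs. We know of no published super-constant hardness for the LMP guarantee.

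The $k$-forest problem, whose Lagrangian relaxation is PCGST, has a randomized $n^{0.3+\epsilon}$-approximation [7] and is tied to densest $k$-subgraph already on stars. This connection says nothing about LMP guarantees, because PCGST is easy on stars.

Steiner forest over time is the offline form of Steiner forest with deadlines. The polynomial-time online algorithm of Azar and Touitou [2, Theorem 3.2] gives an $O(\log n)$-approximation for it. The rooted case is the core of inventory routing, where Bosman and Olver [6] achieve $O(\log\log T)$.

### 1.2 Our results

Our main result is that the factor $O(\log n)$ is optimal up to $(\log\log n)^2$, assuming the Exponential Time Hypothesis (ETH). The table lists all the bounds. The lower bounds are ours, and they hold on series-parallel graphs with unit edge costs. The upper bounds hold on all graphs and are known or routine.

| Task | Upper bound | Ruled out | Assumption |
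|---|---|---|---|
| PCGST, $(\alpha,1)$ | $O(\log n)$ | $o(\log n/(\log\log n)^2)$ | ETH |
| Forest over time | $O(\log n)$ | $o(\log n/(\log\log n)^2)$ | ETH |
| PCGST, $(\alpha,1+\epsilon)$, small fixed $\epsilon$ | $O(\log\frac1\epsilon)$ | $\frac1{100}\log\frac1\epsilon$ | UGC, $\mathrm P\ne\mathrm{NP}$ |
| Forest over time, large fixed $T$ | $O(\log T)$ | $\frac1{150}\log T$ | UGC, $\mathrm P\ne\mathrm{NP}$ |

The first two rows are proved in Theorem 8. That theorem also gives the last two rows, up to a $\log\log$ factor, from $\mathrm P\ne\mathrm{NP}$ alone. Thus pairs are exponentially harder to schedule than rooted requests. The tight versions are in Theorem 12 and use the Unique Games Conjecture (UGC) [21]. A proof of the UGC has recently been announced [26]; we keep it as an explicit assumption.

The barrier to a hardness proof is that LP rounding loses only a constant on any single scale of connectivity. The gap must therefore be accumulated over many scales. We nest $L$ levels of a projection game inside one another. If the game is satisfiable, a single path of cost 1 earns profit 1 at every level. Otherwise, profit at a level requires buying extra branches, and profit at the next level requires branching again. The costs then multiply while the profits only add.

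The geometry is that of the diamond graphs used for online Steiner trees [19] and tree embeddings [15]. Hard instances were composed recursively by Halperin and Krauthgamer [18], and on series-parallel graphs by Gupta, Talwar and Witmer [16]. Our second reduction uses the long-code framework of Khot, Kindler, Mossel and O'Donnell [22]. Using several labelings that together satisfy all tests is an idea from covering PCPs (see [10]).

## 2 Preliminary Definitions

Logarithms are to base 2. The *profit* $\pi(F)$ is the total penalty of the pairs that $F$ connects. We write $\Pi$ for the total penalty of all pairs, so $p(F)=\Pi-\pi(F)$. The *maximum density* problem asks to maximize $\pi(F)/c(F)$.

Our graphs have two distinguished vertices, called *poles*, and are built by series and parallel composition. An edge set *crosses* such a graph if it contains a path between the poles inside that graph. A copy *scaled by* $\omega$ has all its costs and penalties multiplied by $\omega$.

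The next two lemmas turn a density gap into hardness.

**Lemma 1** *Suppose an instance satisfies one of the following:*

- *(yes) some $F^*$ has $c(F^*)\le1$ and $\pi(F^*)\ge\Lambda$;*
- *(no) every $F$ has $\pi(F)\le Kc(F)+\eta$.*

*If $\alpha K+\epsilon\Pi+\eta<\Lambda$, then an $(\alpha,1+\epsilon)$-approximation distinguishes the two cases.*

**Proof:** Multiply all costs by $K$. In the no case every solution has value $Kc(F)+\Pi-\pi(F)\ge\Pi-\eta$. In the yes case the output has value at most $\alpha K+(1+\epsilon)(\Pi-\Lambda)<\Pi-\eta$. □

**Lemma 2** *Suppose the pairs are divided into levels, level $i$ has total penalty $\Pi_i$, and $T_i$ divides $T$. For each $i$, cut the horizon into consecutive blocks of $T_i$ days, and request every pair of level $i$ once in each block. If $\pi(F)\le Kc(F)+\eta$ for all $F$, then every feasible schedule costs at least*
$$\frac TK\Big(\sum_i\frac{\Pi_i}{T_i}-\eta\Big).$$

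**Proof:** Each pair of level $i$ is connected on at least $T/T_i$ different days. Hence $T\sum_i\Pi_i/T_i\le\sum_t\pi(F_t)\le K\sum_tc(F_t)+\eta T$. □

## 3 Suitable projection games

A *projection game* is a biregular bipartite graph $(U,W,\mathcal E)$ whose vertices are called questions. A question $q$ has a label set $\Sigma_q$, and an edge $e=(u,w)$ has a map $\phi_e:\Sigma_u\to\Sigma_w$. A labeling $\lambda$ satisfies $e$ if $\phi_e(\lambda(u))=\lambda(w)$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

We use the parallel repetition [27] of the 3-coloring game of Feige et al. [13]. The following form is in [9, Theorems 2.1, 2.4 and Corollary 2.3].

**Theorem 3** *There are a constant $\gamma>0$ and an NP-hard promise problem with the following property. From an instance of size $m$ and an integer $\ell$, one can construct in time $m^{O(\ell)}$ a projection game with $|\Sigma_u|=R:=6^\ell$ for $u\in U$ and $|\Sigma_w|=3^\ell$ for $w\in W$, such that:*

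- *(yes) there are $R$ labelings $\lambda_0,\dots,\lambda_{R-1}$, each satisfying every edge, and each label of each question $q$ is used by exactly $R/|\Sigma_q|$ of them;*
- *(no) the value is at most $2^{-\gamma\ell}$.*

A solution to our instance will select a set $S_q\subseteq\Sigma_q$ of labels for each question. Define
$$\mathrm{score}(S)=\mathbb E_{e=(u,w)}\,\big|\{a\in S_u:\phi_e(a)\in S_w\}\big|.$$
All expectations in this section are uniform. By biregularity, both ends of a uniform edge are uniform.

**Lemma 4** *We always have $\mathrm{score}(S)\le\mathbb E_u|S_u|$. If the game has value at most $s$ and every $S_q$ is non-empty, then*
$$\mathrm{score}(S)\le s+\mathbb E_u(|S_u|-1)+\mathbb E_w(|S_w|-1).$$

**Proof:** The first claim is immediate. For the second, choose $\lambda(q)\in S_q$ for every $q$, and fix an edge $e=(u,w)$. The labels other than $\lambda(u)$ contribute at most $|S_u|-1$. The label $\lambda(u)$ contributes only if $\lambda$ satisfies $e$ or $|S_w|\ge2$. Now average over $e$. □

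## 4 The Recursive Reduction

Set $\omega_u=1/(2|U|)$ for $u\in U$ and $\omega_w=1/(2|W|)$ for $w\in W$. These weights sum to 1.

**Reduction A**
**Input:** A game from Theorem 3 and an integer $L\ge2$.
**Output:** A PCGST instance $H_L$ on a series-parallel graph.

1. **let** $H_0$ be one edge of cost 1, with no pairs.
2. **for** $j=1,\dots,L$:
   1. **for** each question $q$, create a *bundle* with a left pole, a right pole, and a *terminal* $(q,a)$ for each $a\in\Sigma_q$.
   2. **join** each terminal $(q,a)$ to the left pole of its bundle by $R/|\Sigma_q|$ parallel copies of $H_{j-1}$, each scaled by $\omega_q/2$. Join it to the right pole in the same way.
   3. **let** $H_j$ be the series composition of all the bundles.
   4. **for** each $e=(u,w)\in\mathcal E$ and $a\in\Sigma_u$, add the *top pair* $\{(u,a),(w,\phi_e(a))\}$ with penalty $1/|\mathcal E|$.

The pairs of $H_j$ are its top pairs together with the pairs of all the copies inside it.

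A copy of $H_{L-d}$ in $H_L$ has *depth* $d$. The top pairs of the copies of depth $i-1$ form *level* $i$. Each bundle has $R$ left copies and $R$ right copies, so the scales of the copies of depth $d$ sum to $R^d$. The top pairs of an unscaled copy have total penalty $R$. Therefore
$$\Pi_i=R^i,\qquad \Pi\le2R^L.$$

For Steiner forest over time we use the requests of Lemma 2, with $T=R^L$ and $T_i=R^i$.

Every edge cost is an integer multiple of $(4|U||W|)^{-L}$, and the total cost is $R^L$. We can therefore subdivide the edges into pieces of equal cost and rescale to unit costs. This changes neither problem, because a partly bought subdivided edge is useless. The resulting instances are built in time $m^{O(L\ell)}$, and their number of vertices satisfies
$$2^L\le n\le m^{O(L\ell)}.\tag{1}$$
The analysis uses the graph before subdivision.

## 5 Analysis

Take $\ell=\lceil(\log L)/\gamma\rceil$, so that a no instance has value $s\le1/L$.

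**Theorem 5** *In the yes case, $H_L$ has a path of cost 1 and profit at least $L$, and it has a schedule of cost $T$. In the no case, every $F$ has $\pi(F)\le5c(F)$, and every schedule costs at least $LT/5$.*

The theorem follows from the next two lemmas and Lemma 2, since $\sum_i\Pi_i/T_i=L$.

**Lemma 6** *In the yes case there are paths $P(j_1,\dots,j_L)$, for $j_1,\dots,j_L\in\{0,\dots,R-1\}$, each of cost 1 and profit at least $L$. Buying a different one on each day, in a suitable order, is a feasible schedule.*

**Proof:** By Theorem 3, we can number the left copies of bundle $q$ from $0$ to $R-1$ so that copy $j$ is attached to the terminal $(q,\lambda_j(q))$. Number the right copies in the same way. The path $P(j_1,\dots,j_L)$ uses the two copies numbered $j_1$ in every bundle of $H_L$. Inside each of them it follows $P(j_2,\dots,j_L)$.

At every depth, the scales of the traversed copies sum to 1. In particular the path has cost 1. In a traversed copy of depth $i-1$, the path contains all terminals $(q,\lambda_{j_i}(q))$. Since $\lambda_{j_i}$ satisfies every edge, the path connects the top pair of $(e,\lambda_{j_i}(u))$ for every $e=(u,w)$. It thus earns at least 1 at each level.

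Now fix a pair of level $i$, created from $e=(u,w)$ and $a\in\Sigma_u$. Some choice of $j_1,\dots,j_{i-1}$ traverses its copy, and some $j_i$ has $\lambda_{j_i}(u)=a$. Every path with these first $i$ indices connects the pair.

Number the days from 0. On the day with base-$R$ digits $j_1,\dots,j_L$, least significant first, buy $P(j_1,\dots,j_L)$. Each block of $R^i$ days contains every choice of $j_1,\dots,j_i$, so all requests are served. □

**Lemma 7** *If the game has value $s\le1/L$, then $\pi(F)\le5c(F)$ for every edge set $F$ of $H_L$.*

**Proof:** Call a terminal *reached* if $F$ crosses one of the copies that join it to the poles of its bundle. The two terminals of a pair lie in different bundles. A path between them must leave each terminal through one of these copies and cross it. Hence $\pi(F)\le\pi^+(F)$, where $\pi^+(F)$ is the total penalty of the pairs whose two terminals are both reached. The contribution of a copy to $\pi^+$ depends only on the edges of $F$ inside that copy.

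For $F\subseteq E(H_j)$, put $\Phi_j(F)=5c(F)-\pi^+(F)$. We prove by induction on $j\le L$ that
$$\Phi_j(F)\ge0,\qquad\text{and}\qquad \Phi_j(F)\ge5-js\ \text{ if $F$ crosses }H_j.\tag{2}$$

This is clear for $j=0$. Let $j\ge1$, and put $\kappa=5-(j-1)s\ge4$. Let $n_q$ be the number of crossed copies of $H_{j-1}$ in bundle $q$. Let $S_q$ be the set of labels of the reached terminals of that bundle. The total scale of the crossed copies is
$$g=\sum_q\frac{n_q\omega_q}{2}=\frac{\mathbb E_un_u+\mathbb E_wn_w}{4}.$$

The top pairs contribute exactly $\mathrm{score}(S)$ to $\pi^+(F)$. Applying the induction hypothesis to every copy gives
$$\Phi_j(F)\ge\kappa g-\mathrm{score}(S).$$
Each copy is attached to one terminal of its bundle, so $|S_q|\le n_q$. By Lemma 4, $\mathrm{score}(S)\le\mathbb E_un_u\le4g$. This proves $\Phi_j(F)\ge0$.

Suppose that $F$ crosses $H_j$. Then in every bundle some terminal has both a crossed left copy and a crossed right copy. Hence $1\le|S_q|\le n_q-1$ for all $q$, and $g\ge1$. The second part of Lemma 4 gives
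$$\mathrm{score}(S)\le s+\mathbb E_u(n_u-2)+\mathbb E_w(n_w-2)=s+4(g-1).$$
Therefore
$$\Phi_j(F)\ge(\kappa-4)g+4-s\ge\kappa-s=5-js.$$
This proves (2), and the case $j=L$ proves the lemma. □

We can now state the main result.

**Theorem 8** *Consider the following tasks on series-parallel graphs with unit edge costs: an $(\alpha,1)$-approximation for PCGST, an $\alpha$-approximation for maximum density, and an $\alpha$-approximation for Steiner forest over time. None of them can be done in polynomial time with*

*(a) $\alpha=o(\log n/(\log\log n)^2)$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, which would refute ETH;*

*(b) $\alpha=(\log n)^{1-\delta}$ for a fixed $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$.*

*Moreover, there is $c_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, the following hold on the same graphs for all sufficiently small fixed $\epsilon$ and sufficiently large fixed $T$:*

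*(c) PCGST has no polynomial-time $\big(c_0\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\,1+\epsilon\big)$-approximation, and Steiner forest over $T$ days has no polynomial-time $c_0\frac{\log T}{\log\log T}$-approximation.*

**Proof:** By Theorem 5 and Lemma 1, an algorithm for any of the three tasks with $\alpha<L/5$ decides the promise problem of Theorem 3. It does so in time $m^{O(L\log L)}$.

(a) Fix any $\delta>0$ and take $L=\lceil m^\delta\rceil$. By (1), $\log n=O(L\log^2L)$ and $\log\log n\ge\log L$. Thus $\log n/(\log\log n)^2=O(L)$, and $\alpha<L/5$ for large $m$. The running time is $2^{O(m^\delta\log^2m)}$. Since $\delta$ is arbitrary and the promise problem is NP-hard, the claim follows.

(b) Take $L=\lceil\log m\rceil^k$ with an integer $k\ge1/\delta$. Then $\log n=O(L^{1+\delta}\log L)$, so $(\log n)^{1-\delta}=o(L)$. The running time is $2^{\mathrm{polylog}\,m}$.

(c) For fixed $L$ the reduction runs in polynomial time, and $R=L^{O(1)}$. Given $\epsilon$, take the largest $L$ with $2R^L\le1/\epsilon$. Then $L=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ and $\epsilon\Pi\le1$. Lemma 1 applies whenever $5\alpha+1<L$. Given $T$, take the largest $L$ with $R^L\le T$ and leave the remaining days empty. □

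The proof also covers randomized algorithms with guarantees in expectation, under the randomized versions of the assumptions. If $\alpha\le L/10$ and $L$ is large, Markov's inequality shows that a run on a yes instance beats the no-case bound with probability inverse polynomial in the instance size. We then repeat the algorithm.

## 6 Tight bounds using unique games

Reduction A branches $L^{\Theta(1)}$ ways at every level, which causes the $\log\log$ loss in Theorem 8(c). We now give a reduction that branches two ways. It uses two published results.

The first is the strong form of the UGC, due to Khot and Regev [23] and stated as in [3].

**Theorem 9** *Assume the UGC. For all $\zeta,\gamma'>0$ there is $k$ such that the following problem is NP-hard. We are given a bipartite graph $(U,W,\mathcal E)$, in which all vertices of $W$ have the same degree, and a bijection $\psi_e:[k]\to[k]$ for each edge. A labeling $\lambda$ satisfies $e=(u,w)$ if $\psi_e(\lambda(w))=\lambda(u)$. We must distinguish:*

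- *(yes) some labeling satisfies every edge incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$;*
- *(no) no labeling satisfies more than a $\gamma'$ fraction of the edges.*

For the second, let $\Omega$ be a finite set with the uniform measure. Let $f:\Omega^k\to[0,1]$ have Efron–Stein decomposition $\sum_Sf_S$, and put $\mathrm{Inf}^{\le d}_r(f)=\sum_{S\ni r,\,|S|\le d}\|f_S\|_2^2$. This quantity is at most 1, is convex in $f$, and sums to at most $d$ over $r$.

**Theorem 10** ([11, Theorem 3.1], based on [25]) *Let $M$ be a symmetric Markov operator on $\Omega$ whose second largest eigenvalue in absolute value is $1/2$. For every $\xi>0$ there are $\tau>0$ and $d$, independent of $k$, with the following property. If $f:\Omega^k\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}^{\le d}_r(f)<\tau$ for all $r$, then*
$$\langle f,M^{\otimes k}f\rangle\le\mu^{4/3}+\xi.$$

The cited theorem has, in place of $\mu^{4/3}$, the Gaussian noise stability at correlation $1/2$ of a half-line of measure $\mu$. That stability is at most $\mu^{4/3}$ by Gaussian hypercontractivity.

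**The graph.** Fix $L\ge4$. The diamond graph $D$ starts as one edge of cost 1. In step $i=1,\dots,L$, each edge is replaced by two parallel branches, numbered 0 and 1. Each branch consists of a left and a right edge of half the cost. The total cost of $D$ is $2^L$.

An edge created in step $i$ has an index $(h,a)\in\{0,1\}^i\times\{0,1\}^i$. Here $h$ records the left/right choices and $a$ records the branches. The later steps turn this edge into a subgraph that we call the *cell* $(h,a)$. A midpoint created in step $i$ has an index $(h,a)\in\{0,1\}^{i-1}\times\{0,1\}^i$, and it is the common pole of the cells $(h0,a)$ and $(h1,a)$.

Let $Z=\{0,1\}^L$ with addition modulo 2, and write $z_{\le i}$ for the first $i$ bits of $z$. For $\sigma\in Z$, the path $P_\sigma$ takes branch $\sigma_i$ throughout step $i$. It has cost 1 and contains all midpoints $(h,\sigma_{\le i})$.

Let $\Omega=Z\times Z$. A *site* is a pair $(w,y)\in W\times\Omega^k$. Our graph is the series composition of one copy of $D$ for each site, each scaled by the reciprocal of the number of sites. All its edges have the same cost.

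**The pairs.** Let $M$ be the operator on $\Omega$ that keeps one of the two components, chosen uniformly, and resamples the other. It is symmetric. Its eigenvalues are $1$, $1/2$ and $0$, and the eigenvalue 1 belongs only to the constants.

For $x\in\Omega^k$ we write $x_{r,b}$ for component $b\in\{0,1\}$ of coordinate $r$. We let $(x\circ\psi)_r=x_{\psi(r)}$, and we let $x+z$ add $z\in Z$ to all $2k$ components. Consider the following experiment.

1. Choose $u\in U$ with probability proportional to its degree. Choose two independent uniform edges $e=(u,w)$ and $e'=(u,w')$ at $u$.
2. Choose $x\in\Omega^k$ uniformly, and obtain $x'$ by applying $M$ independently to every coordinate. Let $b_r$ be the component kept in coordinate $r$.
3. Choose $z,z'\in Z$ independently and uniformly. Form the sites $(w,\,x\circ\psi_e+z)$ and $(w',\,x'\circ\psi_{e'}+z')$.

Discard the outcomes in which the two sites coincide. Coincidence prescribes all $k$ resampled components, so it has probability at most $2^{-Lk}\le1/16$.

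For every other outcome, and all $i\le L$, $h\in\{0,1\}^{i-1}$ and $a\in\{0,1\}^i$, create a pair of level $i$. It consists of the midpoint $(h,a+z_{\le i})$ of the first site and the midpoint $(h,a+z'_{\le i})$ of the second. Its penalty is $2^{-(i-1)}$ times the probability of the outcome. Penalties of repeated pairs add up. Thus
$$2^{i-1}\le\Pi_i\le2^i,\qquad\Pi\le2^{L+1}.$$
For Steiner forest over time we use Lemma 2 with $T=2^{L+1}$ and $T_i=2^{i+1}$.

Apply Theorem 10 with $\xi=2^{-L-2}$ to obtain $\tau$ and $d$. Then apply Theorem 9 with $\zeta=2^{-L}$ and $\gamma'<2^{-L-2}\,\tau^2/(4d\cdot4^L)$. For fixed $L$ the construction takes polynomial time.

**Lemma 11** *In the yes case there is a path of cost 1 and profit at least $L/4$, and there is a schedule of cost at most $2T$. In the no case every $F$ has $\pi(F)\le18c(F)+1$.*

**Proof:** *Yes case.* For $b\in\{0,1\}$ and $t\in Z$, let $Q_{b,t}$ be the path that follows $P_\sigma$ in site $(w,y)$, where $\sigma=y_{\lambda(w),b}+t$. It has cost 1.

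Consider an outcome with $w,w'\in W'$, and take $b=b_{\lambda(u)}$. In the two sites, $Q_{b,t}$ follows the strings $x_{\lambda(u),b}+t+z$ and $x_{\lambda(u),b}+t+z'$. It therefore connects, for every $i$ and $h$, the pair of this outcome with
$$a=(x_{\lambda(u),b}+t)_{\le i}.\tag{3}$$
Each of $w,w'$ is uniform in $W$. So $Q_{0,0}$ earns at least $\frac12-2\zeta-\frac1{16}\ge\frac14$ at every level.

On the day with binary digits $b,t_1,\dots,t_L$, least significant first, buy $Q_{b,t}$ and all edges of all sites with $w\notin W'$. This costs at most $1+\zeta2^L=2$. Each block of $2^{i+1}$ days contains every choice of $(b,t_{\le i})$.

If $w,w'\in W'$, then (3) shows that each level-$i$ pair of the outcome is served in every block. Otherwise one of its midpoints lies in a fully bought site and is joined to $Q_{b,t}$ every day. The other midpoint lies on $Q_{b,t}$ for a suitable $t_{\le i}$. Hence the schedule is feasible.

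*No case.* Fix $F$. Call a midpoint *reached* if $F$ crosses one of its two cells. As in Lemma 7, both midpoints of a connected pair are reached. For each triple $J=(i,h,a)$ define
$$f_{w,J}(y)=\Pr_z\big[\text{midpoint }(h,a+z_{\le i})\text{ of site }(w,y+z)\text{ is reached}\big],$$
$$g_{u,J}(x)=\mathbb E_{e=(u,w)}\,f_{w,J}(x\circ\psi_e).$$
Given $u,x,x'$, the two sides of the experiment are independent. Hence
$$\pi(F)\le\mathbb E_u\sum_{i=1}^L\mathbb E_h\sum_a\big\langle g_{u,J},M^{\otimes k}g_{u,J}\big\rangle.\tag{4}$$

Call $u$ *bad* if $\mathrm{Inf}^{\le d}_r(g_{u,J})\ge\tau$ for some $r$ and $J$, and label it with such an $r$. By convexity, at least a $\tau/2$ fraction of its edges $e=(u,w)$ have $\mathrm{Inf}^{\le d}_{\psi_e^{-1}(r)}(f_{w,J})\ge\tau/2$.

There are at most $4^L$ triples. So each $w$ has at most $4^L\cdot2d/\tau$ labels whose low-degree influence on some $f_{w,J}$ is at least $\tau/2$. Give $w$ one of them at random, if there is one. In expectation this satisfies at least a $\Pr[u\text{ bad}]\cdot\tau^2/(4d\cdot4^L)$ fraction of the edges. Hence $\Pr[u\text{ bad}]\le2^{-L-2}$, and the bad vertices contribute at most $1/2$ to (4).

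Now fix a vertex $u$ that is not bad. By a *random site* we mean $(w,y)$, where $w$ is the end of a uniform edge at $u$ and $y$ is uniform. The mean $\mu_{i,h}$ of $g_{u,(i,h,a)}$ does not depend on $a$. Indeed, $y+z$ and $a+z_{\le i}$ are independent and uniform, so $2^i\mu_{i,h}$ is the expected number of reached midpoints $(h,\cdot)$ in a random site. By Theorem 10, the term of $u$ in (4) is at most
$$\sum_i\mathbb E_h\,2^i\mu_{i,h}^{4/3}+\tfrac12.\tag{5}$$

For $\bar h\in\{0,1\}^L$, let $N_u(\bar h)$ be the expected number of edges of $F$ with first index $\bar h$ in a random site. Then $\mathbb E_u\mathbb E_{\bar h}N_u(\bar h)=c(F)$.

If $F$ crosses a cell, then for every $\bar h$ extending the cell's first index, $F$ contains an edge of that cell with first index $\bar h$. Different cells of the same step are edge-disjoint. Therefore
$$2^i\mu_{i,h}\le N_u(\bar h')+N_u(\bar h'')$$
whenever $\bar h'$ extends $h0$ and $\bar h''$ extends $h1$. We combine this with $\mu_{i,h}\le1$ and $(A+B)^{4/3}\le2^{1/3}(A^{4/3}+B^{4/3})$, and average over the extensions. This gives
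$$\mathbb E_h\,2^i\mu_{i,h}^{4/3}\le2^{4/3}\,\mathbb E_{\bar h}\min\big\{2^i,\;N_u(\bar h)^{4/3}\,2^{-i/3}\big\}.$$

For every $N\ge0$, splitting the sum at $2^i=N$ gives two geometric series, and
$$\sum_{i\ge1}\min\{2^i,N^{4/3}2^{-i/3}\}\le2N+\frac{N}{1-2^{-1/3}}\le7N.$$
Since $7\cdot2^{4/3}<18$, expression (5) is at most $18\,\mathbb E_{\bar h}N_u(\bar h)+\frac12$. Averaging over $u$ and adding the contribution of the bad vertices proves the lemma. □

**Theorem 12** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$, and restrict to series-parallel graphs with unit edge costs. For every sufficiently small fixed $\epsilon>0$, PCGST has no polynomial-time $(\frac1{100}\log\frac1\epsilon,\,1+\epsilon)$-approximation. For every sufficiently large fixed $T$, Steiner forest over $T$ days has no polynomial-time $\frac1{150}\log T$-approximation.*

**Proof:** Take $L=\lfloor\log(1/\epsilon)\rfloor-1$, so that $\epsilon\Pi\le1$. By Lemmas 1 and 11, it suffices that $18\alpha+2<L/4$. This holds for $\alpha=\frac1{100}\log\frac1\epsilon$ when $\epsilon$ is small.

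For the second claim take $L=\lfloor\log T\rfloor-1$ and use only the first $T'=2^{L+1}$ days. We have $\sum_i\Pi_i/T_i\ge L/4$. By Lemma 2, a no instance costs at least $T'(L/4-1)/18$, while a yes instance costs at most $2T'$. The ratio is $(L-4)/144$, which exceeds $\frac1{150}\log T$ for large $T$. □

## 7 LP Rounding and matching upper bounds

For completeness we give the two algorithms that Theorem 12 matches. The first is the threshold rounding of [17] with a different parameter. The second is folklore.

**Lemma 13** *For every $\epsilon>0$, PCGST has a polynomial-time $(A,1+\epsilon)$-approximation with $A=2(1+\epsilon)\ln(1+1/\epsilon)$. Steiner forest over time has a polynomial-time $8(\lfloor\log T\rfloor+1)$-approximation.*

**Proof:** Write $\pi_j$ for the penalty of pair $j$. Minimize $A\sum_ec_ex_e+(1+\epsilon)\sum_j\pi_jz_j$ over $x,z\ge0$, subject to $x(\delta(S))+z_j\ge1$ for every cut $S$ separating pair $j$. The optimum is at most $Ac(F^*)+(1+\epsilon)p(F^*)$ for every $F^*$.

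Choose $\theta$ uniformly in $(0,1/(1+\epsilon)]$. Connect the pairs with $z_j<\theta$ by the algorithm of [14], at cost at most $2\sum_ec_ex_e/(1-\theta)$. The expected edge cost is at most $A\sum_ec_ex_e$, and pair $j$ is dropped with probability at most $(1+\epsilon)z_j$. Trying all distinct thresholds removes the randomness.

For the second claim, consider the requests whose windows have at least $2^j$ and fewer than $2^{j+1}$ days. Assign each to a day in its window that is a multiple of $2^j$. The requests assigned to day $t$ are connected by the union of the optimal edge sets of the days at distance less than $2^{j+1}$ from $t$. Each optimal edge set appears in at most four such unions. The 2-approximation of [14] therefore serves this class at cost at most $8\,\mathrm{OPT}$. □

## 8 Discussion and open problems

Theorem 5 limits the outcome of Lagrangian relaxation, and not only its subroutine. For weighted $k$-forest, the method produces a random forest that meets the profit target in expectation. In a no instance, every random forest with expected profit $L$ has expected cost at least $L/5$. In a yes instance, one path of cost 1 meets the target.

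Our results stop short in two places. First, a factor $(\log\log n)^2$ separates Theorem 8(a) from the upper bound. One $\log\log n$ comes from parallel repetition, and the other from placing a whole game at every level. We do not know whether $\Omega(\log n)$ hardness holds.

Second, we use the LMP guarantee in its standard form, which must hold against every solution $F^*$. This is the form that Lagrangian relaxation needs and that tree embeddings provide. The question in [17] is phrased in terms of an optimal solution only. Our reductions do not address the weaker requirement in which $F^*$ must minimize $c+p$.

The exact integrality gap of the natural LP, which lies between $9/4$ [24] and $1/(1-e^{-1/2})$ [17], also remains open.
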